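# Limits of Hierarchical Safety-Critical Control for a Class of Underactuated Systems: A Sharp Clearance Bound for Convex Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical control barrier functions certify a quadrotor-like system by combining a safe set of positions and velocities with a continuous attitude reference. We determine how much room such a certificate needs when this translational set is compact and convex. Under uniform gravity $g$, certifying all velocities of norm at most $R$ throughout a flight volume requires a clearance greater than $R^2/(4g)$ around it. This is half the free-fall stopping distance, and the bound holds even for unlimited, reversible thrust and unlimited torque. The constant is optimal: with unconstrained inputs, it is approached in large, smooth, convex flight volumes whenever a shape map covers slightly more than the upper hemisphere of force directions. We also show that, in dimension three and higher, the bound fails without convexity.

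## I. Introduction

A quadrotor must turn before it can push in a new direction. Its controllers are therefore usually layered: an outer loop chooses a force for a point mass, and an inner loop tracks an attitude at which that force is available [1]. Control barrier functions (CBFs) [2] can be built along the same layers, by subtracting a certificate of tracking from a barrier for a simpler model [3], [4].

Recently, de Sa and Ames [5] made this procedure constructive for a class of quadrotor-like systems. They introduce *shape maps*, which send desired forces to configurations that can exert them, and use these to assemble a closed-form CBF. Their construction assumes that the virtual force is nonzero, and lies in the domain of the shape map, throughout a translational safe set. They do not determine how large this set can be, nor whether a better virtual controller or a larger shape map would enlarge it.

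The closest negative results descend from Brockett's condition [6]. Kvalheim and Koditschek [7], and de Sa and Ames in an earlier paper [8], show that a system with a safe set of nonzero Euler characteristic must be able to match certain perturbing vector fields somewhere in that set; see also [9]. In [8, Thm. 3], these perturbations may be large. Christopherson and Jafari [10] use Brockett's condition to bound the gains of locally stabilizing controllers. Our lower bound belongs to this family of arguments. To our knowledge, however, these works neither bound the speeds that a layered design can certify nor give a matching construction.

We study certificates whose translational safe set is convex. This includes ellipsoids, as well as the sets of [5] for a concave constraint function and an affine safe velocity field. The contributions are:

1. A lower bound for all convex hierarchical CBFs on $\mathbb R^n$ under uniform gravity. Speed $R$ requires clearance greater than $R^2/(4g)$, even if only one force direction is missing (Theorem 1).
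2. A construction that matches this bound in large, smooth, convex flight volumes, given a suitable local shape map and unconstrained inputs (Theorem 2).
3. A threshold in the permitted tilt $\theta$ of the virtual force. In the same limit, the least clearance of a convex design is $R^2/(2g\sin\theta)$ for $\theta\le 90^\circ$ and $R^2/(4g)$ for every $\theta>90^\circ$. In the latter range and for $n\geq3$, nonconvex designs need arbitrarily little clearance (Theorem 3).

Section II fixes notation. Section III proves the lower bound, Section IV gives the constructions, and Section V concludes.

## II. Preliminaries

### A. Convex Geometry

We write $B_r$ for the closed ball of radius $r$ about the origin. The *support function* of a nonempty compact set $A$ is $H_A(p)=\max_{a\in A}p\cdot a$, and a point attaining this value is a *maximizer of $p$ over $A$*. We have $H_{A+A'}=H_A+H_{A'}$. Every maximizer over $\operatorname{conv}A$ is a convex combination of maximizers over $A$. A *convex body* is a compact convex set with nonempty interior.

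### B. Quadrotor-Like Systems & Shape Maps

We consider the trivial simple mechanical control systems of [5] with symmetry group $\mathbb R^n$, $n\ge2$, unit mass, and uniform gravity. Such a system $\Sigma$ has dynamics
$$
\dot x=v,\qquad \dot v=F-ge,\qquad \nabla_{\dot s}\dot s=F^S. \tag{1}
$$
Here $g>0$, $e$ is the upward unit vector, and the shape $s$ belongs to a Riemannian manifold $S$. The inputs are $F^S\in T_sS$ and $F\in\mathfrak a_s$, where $\mathfrak a_s\subset\mathbb R^n$ is a smooth family of subspaces of constant dimension less than $n$. No bound is placed on either input. We write $z=(x,v)$, and $\mathcal P_s$ for the orthogonal projection onto $\mathfrak a_s$.

Let $U\subseteq\mathbb R^n\setminus\{0\}$ be an open cone. A *local shape map* on $U$ is a smooth map $\mathcal S:U\to S$, invariant under positive scaling, with $F\in\mathfrak a_{\mathcal S(F)}$ for all $F \in U$. For $\theta\in(0,\pi]$, let
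$$
U_\theta=\{F\ne0:\angle(F,e)<\theta\}.
$$
The quadrotor has $S=SO(3)$ and $\mathfrak a_s=\operatorname{span}(se)$, and it has a local shape map on $U_\pi$ [5, Sec. III].

### C. Control Barrier Functions

We use the definition in [5]. Let $h$ be smooth on an open subset of $TS\times\mathbb R^{2n}$, and let $\mathcal C=\{h\ge0\}$. Then $h$ is a *CBF* with safe set $\mathcal C$ if there is an extended class-$\mathcal K_\infty$ function $\alpha$ such that, at every point of $\mathcal C$, some input gives $\dot h>-\alpha(h)$.

## III. Convexity & Clearance

To bound all layered designs at once, we retain only one feature of them: each certified translational state comes with a certified shape state, chosen continuously.

### A. Hierarchical CBFs

**Definition 1.** Let $h$ be a CBF with compact safe set $\mathcal C$. Its *shadow* $N\subset\mathbb R^{2n}$ is the projection of $\mathcal C$ to the coordinates $z$. We call $h$ *hierarchical* if there is a continuous map $\zeta:N\to TS$ with $(\zeta(z),z)\in\mathcal C$ for all $z\in N$. If $N$ is also convex, $h$ is a *convex hierarchical CBF*.

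This definition assumes neither a virtual controller nor a shape map. It allows the thrust to vanish or reverse.

**Example 1.** The CBF of [5, Sec. IV] is
$$
h=h_0(x)-\tfrac\sigma2|v-\kappa(x)|^2-\lambda W_\epsilon .
$$
Here $\mathcal C_0=\{h_0\ge0\}$ is compact, $\kappa$ is a safe velocity field, and $W_\epsilon\ge0$ vanishes when the shape and its velocity equal their references. Taking these references as $\zeta$ shows that $h$ is hierarchical, with shadow
$$
N_\sigma=\{(x,v):\tfrac\sigma2|v-\kappa(x)|^2\le h_0(x)\}.
$$
This set is convex if $h_0$ is concave and $\kappa$ is affine.

It is also convex for any fixed smooth $\kappa$ and all small $\sigma$, provided $\mathcal C_0$ is convex and $\operatorname{Hess}h_0\preceq-\ell I$ on $\mathcal C_0$ for some $\ell>0$. Indeed, $N_\sigma$ is defined by $u\cdot v\le u\cdot\kappa+\sqrt{2h_0/\sigma}$ for all unit $u$. The square root has Hessian at most $-\ell(2\sigma\max h_0)^{-1/2}I$, so each right side is concave for small $\sigma$. In this case, enlarging the safe set by decreasing $\sigma$ eventually makes its shadow convex.

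Next, we state what a certificate is asked to deliver.

**Definition 2.** A *specification* $(K,\mathcal V,M)$ consists of a nonempty compact convex *flight volume* $K\subset\mathbb R^n$, a *velocity set* $\mathcal V$, and a *margin* $M$. Both $\mathcal V$ and $M$ are convex bodies with the origin in their interiors. A set $N$, or a CBF with shadow $N$, *meets* the specification if
$$
K\times\mathcal V\subseteq N\subseteq(K+M)\times\mathbb R^n .
$$

For $(K,B_R,B_d)$, we call $R$ the *speed* and $d$ the *clearance*. Each state in $K\times\mathcal V$ need only be certified at one shape state, which the designer chooses.

**Problem 1.** Which specifications can be met by a convex hierarchical CBF?

### B. A Lower Bound

First, we transfer the CBF condition to the shadow.

**Lemma 1.** *Let $h$ be a CBF with compact safe set $\mathcal C$ and shadow $N$. Let $(v_s,z)\in\mathcal C$, where $v_s\in T_sS$ and $z=(x,v)$ maximizes $\nu=(p,w)\ne0$ over $N$. Then some $F\in\mathfrak a_s$ satisfies*
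$$
p\cdot v+w\cdot(F-ge)<0. \tag{2}
$$

*Proof.* The function $\nu\cdot z$ has nonzero differential and is maximal over $\mathcal C$ at $(v_s,z)$. Hence $h=0$ there, and some input gives $\dot h>0$. In particular, $dh\neq0$. The Lagrange multiplier rule gives $d(\nu\cdot z)=-\mu\,dh$ with $\mu>0$. For the same input, $\nu\cdot\dot z=-\mu\dot h<0$, which is (2). ∎

If $w\perp\mathfrak a_s$, gravity alone must enforce (2). We now show that a continuous reference always encounters such a normal, and that we may prescribe its form. The outcome is expressed by the open cone
$$
\Gamma=\{p\ne0:\ H_{\mathcal V}(p)^2<4g\,(e\cdot p)\,H_M(p)\}. \tag{3}
$$
Every $p\in\Gamma$ satisfies $e\cdot p>0$.

**Theorem 1.** *If a convex hierarchical CBF for (1) meets $(K,\mathcal V,M)$, then $\Gamma\neq\emptyset$. In particular, meeting $(K,B_R,B_d)$ requires*
$$
d>\frac{R^2}{4g}.
$$

*Proof.* Let $s(z)$ be the base point of $\zeta(z)$. The spaces $\mathfrak a_{s(z)}^\perp$ form a vector bundle of positive rank over $N$. Since $N$ is compact and contractible, this bundle is trivial and has a continuous unit section $\eta$. Define
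$$
\tau(z)=\frac{2H_M(\eta(z))}{H_{\mathcal V}(\eta(z))}>0,\qquad \nu(z)=\big(\eta(z),\,\tau(z)\eta(z)\big).
$$

We now use the fixed-point argument of Hartman and Stampacchia [11]. Let $\Pi_N$ be the nearest-point projection onto $N$. By Brouwer's theorem, $z\mapsto\Pi_N(z+\nu(z))$ has a fixed point $z=(x,v)$ in $N$. This point maximizes $\nu(z)$ over $N$.

Write $p=\eta(z)$ and $\tau=\tau(z)$. Since $p\perp\mathfrak a_{s(z)}$, Lemma 1 at $(\zeta(z),z)$ gives $p\cdot v<g\tau\,e\cdot p$. Using both inclusions of Definition 2,
$$
H_K(p)+\tau H_{\mathcal V}(p)\le p\cdot x+\tau\,p\cdot v<H_K(p)+H_M(p)+g\tau^2\,e\cdot p .
$$
As $\tau H_{\mathcal V}(p)=2H_M(p)$, this reads $H_M(p)<g\tau^2e\cdot p$. Substituting the value of $\tau$ shows that $p\in\Gamma$. For balls, we obtain $R^2<4gd\,(e\cdot p)\le4gd$. ∎

Thus, stronger actuators cannot remove the clearance. At $20$ m/s it exceeds $10$ m, whereas a point mass with unlimited thrust can stop in an arbitrarily short distance. Theorem 1 also limits the speed that can be certified at a single position.

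**Corollary 1.** *Let $\mathcal C_0\subset\mathbb R^n$ be compact, with $x_0$ in its interior. If the shadow of a convex hierarchical CBF satisfies $\{x_0\}\times B_R\subseteq N\subseteq\mathcal C_0\times\mathbb R^n$, then*
$$
R^2<2g\max_{x\in\mathcal C_0}\big(|x-x_0|+e\cdot(x-x_0)\big).
$$

*Proof.* Apply Theorem 1 with $K=\{x_0\}$ and $M=\operatorname{conv}\mathcal C_0-x_0$. There are a unit $p$ and $\xi\in\mathcal C_0-x_0$ with $R^2<4g(e\cdot p)(p\cdot\xi)$. The quadratic form $p\mapsto(e\cdot p)(p\cdot\xi)$ has largest eigenvalue $(|\xi|+e\cdot\xi)/2$. ∎

**Remark 1.** Smoothness of the safe set is inessential. Suppose $\mathcal C$ is compact and, from each of its points, some $C^1$ trajectory stays in $\mathcal C$ for a positive time. Differentiating $\nu\cdot z$ along this trajectory gives (2) with a weak inequality. If $\mathcal C$ has a convex shadow and a continuous $\zeta$, the same proof then yields $d\ge R^2/(4g)$. This covers polyhedral shadows.

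## IV. Hierarchical CBF Synthesis at the Limit

A body thrown upward at speed $R$ rises by $R^2/(2g)$, so Theorem 1 might appear to lose a factor of two. We show that it does not. We first reduce synthesis to a problem for the point mass, then construct a convex set that matches the bound, and finally examine the roles of tilt and convexity.

### A. Layered Architecture

**Definition 3.** A *$U$-design* is a pair of smooth maps $\tilde h:O\to\mathbb R$ and $\tilde F:O\to U$, on an open set $O\subseteq\mathbb R^{2n}$, such that $N=\{\tilde h\ge0\}$ is compact and
$$
\nabla\tilde h\cdot(v,\tilde F-ge)>0\quad\text{wherever }\tilde h=0.
$$
The design is *convex* if $N$ is, and *meets* a specification if $N$ does.

For $(p,w)=-\nabla\tilde h$, this inequality is (2) with $F=\tilde F$. The next lemma is a variant of the construction in [5], proved by backstepping [12].

**Lemma 2.** *If $\Sigma$ has a local shape map on $U$, then the set $N$ of any $U$-design is the shadow of a hierarchical CBF.*

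*Proof.* By compactness, there is a constant $\alpha>0$ with
$$
\nabla\tilde h\cdot(v,\tilde F-ge)+\alpha\tilde h>0\quad\text{on }N. \tag{4}
$$
Put $r=\mathcal S\circ\tilde F$ and $Y(s,z)=(v,\mathcal P_s\tilde F(z)-ge)$. Let $\psi(s,r)=\frac12\operatorname{dist}(s,r)^2$, and let $\mathcal T$ be parallel transport along the short geodesic from $r$ to $s$. After shrinking $O$, both are smooth where $z\in O$ and $\operatorname{dist}(s,r(z))<\iota$, for some small $\iota>0$. There,
$$
|\operatorname{grad}_s\psi|^2=2\psi,\qquad \dot\psi=\langle\operatorname{grad}_s\psi,\ \dot s-\mathcal T\dot r\rangle .
$$
On this domain, define
$$
\omega=\mathcal T\,dr(Y)-\tfrac\alpha2\operatorname{grad}_s\psi,\qquad
h=\tilde h-\lambda\psi(s,r(z))-\tfrac12|v_s-\omega|^2 .
$$
On $\mathcal C=\{h\ge0\}$, we have $z\in N$, $\psi\le\max\tilde h/\lambda$, and $|v_s-\omega|^2\le2\max\tilde h$. Hence $\mathcal C$ is compact for large $\lambda$. Its shadow is $N$, and we may take $\zeta(z)=\omega(r(z),z)$.

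Where $v_s\ne\omega$, the input $F^S$ makes $\dot h$ arbitrarily large. Where $v_s=\omega$, choose $F=\mathcal P_s\tilde F$. Then $\dot\psi=-\alpha\psi$, so
$$
\dot h+\alpha h=\nabla\tilde h\cdot Y(s,z)+\alpha\tilde h .
$$
At $s=r(z)$, this is the left side of (4). As $\lambda\to\infty$, $\operatorname{dist}(s,r(z))\to0$ uniformly on $\mathcal C$. The expression is therefore positive for large $\lambda$. ∎

Next, we assemble virtual controllers from pointwise choices, following Artstein [13].

**Lemma 3.** *Let $\tilde h\in C^\infty(\mathbb R^{2n})$ have compact $N=\{\tilde h\ge0\}$. Let $Q_z\subseteq U$, for $z\in N$, be nonempty convex sets such that $\{z:F\in Q_z\}$ is open in $N$ for every $F$. Suppose that, whenever $\tilde h(z)=0$, some $F\in Q_z$ satisfies (2) with $(p,w)=-\nabla\tilde h(z)$. Then there is an $\tilde F$ for which $(\tilde h,\tilde F)$ is a $U$-design on a neighborhood of $N$.*

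*Proof.* For each $z\in N$, choose $F_z\in Q_z$, satisfying (2) if $\tilde h(z)=0$. The constant $F_z$ meets the same requirements at all nearby points of $N$. These requirements are convex in $F$, so a smooth partition of unity combines the constants into an $\tilde F$ that meets them throughout $N$. Since $U$ is open, $\tilde F$ takes values in $U$ near $N$. ∎

### B. Constructing a Convex Safe Set

Suppose all forces lie in a fixed half-space $\{c\cdot F>0\}$. Gravity must then enforce (2) at every normal $(c,tc)$, $t\ge0$, which leads to the full free-fall distance. We will instead let $c$ turn slightly as $t$ varies. Within the relevant range, a given direction $p$ is then parallel to $c$ for at most one value of $t$. At that value, the inequality defining $\Gamma$ suffices.

**Setting 1.** Fix $\mathcal V$, $M$, and a unit vector $p_0\in\Gamma$. Let $U$ be an open cone in $\mathbb R^n\setminus\{0\}$ containing $\{F\ne0:p_0\cdot F\ge0\}$. Make the following choices, in order.

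1. Choose $\delta>0$ such that $|c-p_0|\le\delta$ implies $c\in\Gamma$, $e\cdot c\ge\frac12e\cdot p_0$, and $\{F:c\cdot F>0\}\subseteq U$.
2. Choose $T>0$ with $\frac12gT\,e\cdot p_0>\max_{v\in\mathcal V}|v|$.
3. Choose $m\ne0$ with $m\perp p_0$, $e\cdot m\ge0$, and $T|m|\le\delta$.

The first choice is possible because $\Gamma$ is open and the unit vectors outside $U$ form a compact subset of $\{p_0\cdot F<0\}$. For $t\ge0$, put
$$
c_t=p_0+\min\{t,T\}\,m,\qquad w_t=t\,c_t .
$$
Then $p_0\cdot c_t=1$, and $e\cdot w_t$ increases from $0$ to $\infty$. We call a velocity $v$ *$(p,t)$-slow* if
$$
p\cdot v<g\,e\cdot w_t .
$$
This is condition (2) for the normal $(p,w_t)$ and zero force.

We first treat one direction $p$ at a time.

**Lemma 4.** *Consider Setting 1. For each unit vector $p$, there is a set $Z\subset\operatorname{int}M\times\mathbb R^n$ of one or two points such that:*

1. *$H_Z(p,w_t)>H_{\mathcal V}(w_t)$ for all $t\in[0,T]$.*
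2. *For $t\in[0,T]$, every maximizer of $(p,w_t)$ over $Z$ has $(p,t)$-slow velocity.*
3. *Every point of $Z$ has $(p,T)$-slow velocity.*

*The same $Z$ has these properties for all unit vectors near $p$.*

*Proof.* First, suppose that $p$ is not a positive multiple of any $c_t$. The vectors $c_t$ generate a closed convex cone that omits $p$. Hence some $u$ satisfies $u\cdot p<0\le u\cdot c_t$ for all $t$. Adding a small positive multiple of $p_0$, we arrange that $u\cdot p<0<u\cdot c_t$.

Take $Z=\{(-\epsilon u,\Lambda u)\}$, with $\epsilon>0$ small and $\Lambda>0$ so large that $\Lambda u\cdot c_t\ge H_{\mathcal V}(c_t)$ for all $t$. Item (1) holds because $-\epsilon u\cdot p>0$. Items (2) and (3) hold because $\Lambda u\cdot p<0$.

Next, suppose that $p=c_{t_*}/|c_{t_*}|$ for some $t_*\in[0,T]$. Then $w_{t_*}=\tau p$ with $\tau\ge0$. Since $p\in\Gamma$, the following quadratic in $\tau$ has negative discriminant, and so
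$$
g(e\cdot p)\tau^2-H_{\mathcal V}(p)\tau+H_M(p)>0 .
$$
We can therefore choose $\xi_1,\xi_2\in\operatorname{int}M$ and $\beta\in\mathbb R$ with
$$
p\cdot\xi_1>p\cdot\xi_2>0,\qquad \beta<g\tau\,e\cdot p,\qquad p\cdot\xi_2+\tau\beta>\tau H_{\mathcal V}(p). \tag{5}
$$
The vectors $p$ and $m$ are independent, so some $u$ has $u\cdot p=0$ and $u\cdot m=1$. It follows that $u\cdot w_t=t(t-t_*)$ on $[0,T]$. For $\Lambda_1,\Lambda_2>0$, set
$$
v_1=-p-\Lambda_1u,\qquad v_2=\beta p+\Lambda_2u .
$$
The velocity $v_1$ is $(p,t)$-slow for all $t\geq 0$. By (5), $v_2$ is $(p,t)$-slow for all $t\ge t_*$.

On $[0,T]$, define $f_i(t)=p\cdot\xi_i+w_t\cdot v_i-H_{\mathcal V}(w_t)$. Then
$$
f_1(t)=\varphi_1(t)+\Lambda_1t(t_*-t),\qquad f_2(t)=\varphi_2(t)+\Lambda_2t(t-t_*),
$$
where the $\varphi_i$ are continuous and independent of $\Lambda_1,\Lambda_2$. By (5), $\varphi_1(0)>\varphi_2(0)>0$ and $\varphi_2(t_*)>0$.

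Choose $\Lambda_2$ so that $f_2>0$ on $[t_*,T]$. This is possible because $\varphi_2>0$ near $t_*$, while $t(t-t_*)$ has a positive lower bound on the rest of that interval. If $t_*=0$, the set $Z=\{(\xi_2,v_2)\}$ suffices.

If $t_*>0$, continuity gives $t_1\in(0,t_*)$ such that $f_2>0$ and $v_2$ is $(p,t)$-slow on $[t_1,T]$. With $\Lambda_2$ and $t_1$ fixed, choose $\Lambda_1$ so that
$$
f_1>\max\{0,f_2\}\quad\text{on }[0,t_1].
$$
Near zero, this follows from $f_1\ge\varphi_1$ and $\varphi_1(0)>f_2(0)>0$. On the rest of $[0,t_1]$, the factor $t(t_*-t)$ has a positive lower bound.

Take $Z=\{(\xi_1,v_1),(\xi_2,v_2)\}$. Items (1) and (3) hold by construction. The second point can be a maximizer only for $t>t_1$, which proves item (2).

Finally, suppose an item fails along a sequence $p_k\to p$. Pass to a subsequence on which the offending times converge and the offending point of $Z$, if any, is constant. The same item then fails at $p$, a contradiction. ∎

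We now attach these sets to different parts of the boundary of the flight volume. When the volume is large, they do not interfere with one another.

**Theorem 2.** *Consider Setting 1, and let $K$ be a convex body with $C^1$ boundary. For all sufficiently large $\rho$, a convex $U$-design meets $(\rho K,\mathcal V,M)$. If $\Sigma$ has a local shape map on $U$, then so does a convex hierarchical CBF.*

*Proof.* First, we build a convex set. By Lemma 4, the unit sphere has a finite open cover $O_1,\dots,O_J$, with a set $Z_j$ valid throughout $O_j$. Choose nonempty compact sets $P_j\subset O_j$ that still cover the sphere.

Let $K_j$ be the compact set of points of $\partial K$ whose outer unit normal lies in $P_j$. Each boundary point has exactly one such normal. Hence $H_{K_j}(p)=H_K(p)$ for $p\in P_j$, while $H_{K_j}(p)<H_K(p)$ for unit $p\notin P_j$. By compactness, there is $\gamma>0$ with
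$$
H_{K_j}(p)\le H_K(p)-\gamma\quad\text{for all }j\text{ and all unit }p\notin O_j. \tag{6}
$$
Define
$$
A_0=\rho K\times\mathcal V,\qquad A_j=(\rho K_j\times\{0\})+Z_j,\qquad N_0=\operatorname{conv}\bigcup_{j=0}^JA_j .
$$

We claim that, for large $\rho$, every maximizer of $(p,w_t)$ over $N_0$ has $(p,t)$-slow velocity, for all unit $p$ and all $t\ge0$. Slowness is a convex condition, so it suffices to consider maximizers that lie in some $A_j$.

The velocities in $N_0$ are bounded independently of $\rho$. Thus, the claim holds for $t\ge T'$, for some $T'\ge T$ independent of $\rho$. Let $b$ bound $H_{Z_j}(p,w_t)$ for all $j$, unit $p$, and $t\le T'$, and take $\rho>b/\gamma$. For $t\le T'$, there are two cases.

- *The maximizer lies in $A_j$ with $j\ge1$.* Then $p\in O_j$. Otherwise, (6) would bound its value by $\rho H_K(p)-\rho\gamma+b$, which is less than $H_{A_0}(p,w_t)$. The summand of the maximizer in $Z_j$ maximizes $(p,w_t)$ over $Z_j$. Its velocity is slow by Lemma 4(2) if $t\le T$, and by Lemma 4(3) if $t\ge T$.
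- *The maximizer lies in $A_0$.* Choose $j$ with $p\in P_j$. If $t\le T$, Lemma 4(1) would give $H_{A_j}(p,w_t)>H_{A_0}(p,w_t)$. Hence $t>T$, and every velocity in $\mathcal V$ is slow by the choice of $T$.

This proves the claim. Fix such a $\rho$.

Next, we smooth $N_0$. Let $\mathcal D\subset\mathbb R^{2n}$ consist of the normalizations of all $(p,w_t)$, with $|p|=1$ and $t\geq0$, together with their common limit $(0,c_T)/|c_T|$ as $t\to\infty$. The set $\mathcal D$ is compact. By the claim and $e\cdot c_T>0$, the set $N=N_0$ has the following property:
$$
(p,w)\in\mathcal D\ \text{ and }\ (x,v)\text{ maximizes }(p,w)\text{ over }N\quad\Longrightarrow\quad p\cdot v<g\,e\cdot w. \tag{7}
$$
For small $\epsilon>0$, (7) holds for every compact $N$ with $N_0\subseteq N\subseteq N_0+B_\epsilon$. Otherwise, counterexamples with $\epsilon\to0$ would have a limit point violating (7) for $N_0$.

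The positions in $N_0$ lie in $\rho K+M_0$, where $M_0$ is the convex hull of the origin and the position components of the $Z_j$. Since $M_0$ is a compact subset of $\operatorname{int}M$, every such $N$ also meets the specification when $\epsilon$ is small.

Mollifying $\operatorname{dist}(\cdot,N_0)$ gives a smooth convex function $f$ within $\epsilon/3$ of it. Set $\tilde h=\epsilon/2-f$ and $N=\{\tilde h\ge0\}$. Then $N$ is convex and $N_0\subseteq N\subseteq N_0+B_\epsilon$. The function $\tilde h$ is concave and positive on $N_0$. At each of its zeros $z$, the vector $(p,w)=-\nabla\tilde h(z)$ is therefore nonzero, and $z$ maximizes it over $N$.

Finally, we choose the forces. Let $E$ be the closed set of zeros of $\tilde h$ at which $w$ is a nonnegative multiple of some $c_t$. On $E$, define
$$
\hat t(z)=\min\{T,\ p_0\cdot w/|p|\},
$$
with $\hat t=T$ where $p=0$. This function is continuous, since $p=0$ implies $p_0\cdot w>0$ on $E$. By Tietze's theorem, it extends to a continuous map $\hat t:N\to[0,T]$. Put
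$$
Q_z=\{F:c_{\hat t(z)}\cdot F>0\}\subseteq U.
$$
We verify the remaining hypothesis of Lemma 3 at a zero $z$ of $\tilde h$. Write $c=c_{\hat t(z)}$.

- *If $w$ is not a nonnegative multiple of $c$*, then $F=c/|c|-w/|w|$ has $c\cdot F>0>w\cdot F$. A large multiple of $F$ satisfies (2).
- *If $w=\mu c$ with $\mu\ge0$*, then $z\in E$ and $\mu=p_0\cdot w$. When $p\ne0$, we have $w=|p|\,w_t$ for $t=\mu/|p|$. When $p=0$, we have $w=\mu c_T$. In both cases, the normalization of $(p,w)$ lies in $\mathcal D$. By (7), a small positive multiple of $c$ satisfies (2).

Lemma 3 now gives the design, and Lemma 2 gives the CBF. ∎

Together, the two theorems solve Problem 1 for large, smooth flight volumes.

**Corollary 2.** *Suppose $\Sigma$ has a local shape map on $U_\pi$, as the quadrotor does, and $K$ is a convex body with $C^1$ boundary. If $\Gamma\ne\emptyset$, a convex hierarchical CBF meets $(\rho K,\mathcal V,M)$ for every sufficiently large $\rho$. If $\Gamma=\emptyset$, none does for any $\rho>0$.*

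*Proof.* Every $p_0\in\Gamma$ has $e\cdot p_0>0$, so $\{F\ne0:p_0\cdot F\ge0\}\subseteq U_\pi$. Apply Theorems 1 and 2. ∎

### C. The Roles of Tilt & Convexity

We next show that convexity cannot be dropped from Theorem 1, even for virtual barriers and controllers of the form used in [5]. The construction adds a small, rapidly turning term to $\kappa$, in the manner of Nash's twists [14].

**Proposition 1.** *Let $n\ge3$ and $\theta>\pi/2$. Let $b\in C^\infty(\mathbb R^n)$ have zero as a regular value and compact $\mathcal C_0=\{b\ge0\}$. For every compact $X\subset\{b>0\}\times\mathbb R^n$, there is a $U_\theta$-design of the form*
$$
\tilde h=h_0(x)-\tfrac12|v-\kappa(x)|^2,\qquad \tilde F=D\kappa(x)\,v+ge-k\,(v-\kappa(x)),
$$
*with $X\subseteq N\subseteq\mathcal C_0\times\mathbb R^n$.*

*Proof.* Let $e_1,e_2\perp e$ be orthonormal. We take
$$
h_0=Ab^2+\epsilon b,\qquad \kappa=\mu\nabla b+\frac a\Omega\big(\cos(\Omega\,e\cdot x)\,e_1+\sin(\Omega\,e\cdot x)\,e_2\big)
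$$
on $\{b>-\epsilon/A\}$, where $h_0\ge0$ exactly on $\mathcal C_0$. The positive constants are chosen in the order $A,k,\mu,\epsilon,a,\Omega$.

Choose $A$ with $Ab^2\ge\frac12(|v|+1)^2$ on $X$. Provided $\epsilon\le1$ and $|\kappa|\le1$ on $\mathcal C_0$, we have $X\subseteq N$, and on $N$,
$$
|v|\le R':=1+\max_{\mathcal C_0}\sqrt{2(Ab^2+b)}.
$$
Let $L=\max_{\mathcal C_0}|\nabla b|$ and choose $k>2L\sqrt A$. Choose $\mu$ with $\mu L\le\frac12$ and $\mu(R'\|\operatorname{Hess}b\|+kL)\le g/4$ on $\mathcal C_0$. Put $\epsilon=\min\{1,\mu k/2\}$.

For any fixed $a$ and all large $\Omega$, we then have $|\kappa|\le1$ on $\mathcal C_0$, and on $N$,
$$
\tilde F=ge-kv+a(e\cdot v)\,j(x)+\Delta,\qquad|\Delta|\le g/2 .
$$
Here $j(x)\perp e$ is a unit vector and $\Delta=\mu(\operatorname{Hess}b)v+k\kappa$.

If $e\cdot\tilde F>0$, then $\tilde F\in U_\theta$. Otherwise, $e\cdot v\ge g/(2k)$ and $|e\cdot\tilde F|\le kR'$. The horizontal part of $\tilde F$ then has norm at least $ag/(2k)-kR'-g/2$. As $\theta>\pi/2$, a large $a$ ensures that $\tilde F\in U_\theta$ on $N$, and hence near $N$.

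It remains to check the boundary condition. Where $\tilde h=0$, we have $|v-\kappa|^2=2h_0$, and Young's inequality gives
$$
\dot{\tilde h}=\nabla h_0\cdot v+k|v-\kappa|^2\ \ge\ \nabla h_0\cdot\kappa+kh_0-\frac{|\nabla h_0|^2}{2k}.
$$
Since $\nabla h_0=(2Ab+\epsilon)\nabla b$, the right side is at least
$$
\epsilon\Big(\mu-\frac\epsilon k\Big)|\nabla b|^2+A\Big(k-\frac{4AL^2}k\Big)b^2-\frac a\Omega|\nabla h_0| .
$$
The sum of the first two terms has a positive minimum on $\mathcal C_0$, because $b$ and $\nabla b$ never vanish together. Taking $\Omega$ large completes the proof. ∎

We can now compare the designs. Fix $R>0$, and let $d_{\rm all}(K,\theta)$ be the infimum of the $d$ for which a $U_\theta$-design meets $(K,B_R,B_d)$. Define $d_{\rm cvx}(K,\theta)$ in the same way, using convex designs only. For $n=3$, every such design yields a CBF for the quadrotor by Lemma 2.

**Theorem 3.** *Let $K\subset\mathbb R^n$ be nonempty, compact, and convex.*

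1. *If $\theta\le\pi/2$, then*
$$
d_{\rm all}(K,\theta)=d_{\rm cvx}(K,\theta)=\frac{R^2}{2g\sin\theta}.
$$
2. *If $\theta>\pi/2$, then $R^2/(4g)\le d_{\rm cvx}(K,\theta)\le R^2/(2g)$. If $K$ is also a convex body with $C^1$ boundary, then*
$$
\lim_{\rho\to\infty}d_{\rm cvx}(\rho K,\theta)=\frac{R^2}{4g}.
$$
3. *If $\theta>\pi/2$ and $n\ge3$, then $d_{\rm all}(K,\theta)=0$.*

*Proof.* First, we show (1). Take a unit $p$ with $e\cdot p=\sin\theta$. Every $F\in U_\theta$ has $p\cdot F>0$, so any design has $p\cdot\dot v\ge-g\sin\theta$ in closed loop. Start at a maximizer of $p$ over $K$, with velocity $Rp$. The trajectory stays in $N$, and $p\cdot x$ increases by at least $R^2/(2g\sin\theta)$. This proves the lower bound.

Conversely, let $d>R^2/(2g\sin\theta)$. Choose $0<a<g\sin\theta$ and $\epsilon>0$ with $R^2/(2a)+2\epsilon<d$. Let $f$ be a mollification of $\operatorname{dist}(\cdot,K)$ within $\epsilon$ of it. Then $f$ is convex, $|\nabla f|\le1$, and $f$ has a minimizer $x_0$. Define
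$$
\kappa=-\mu(x-x_0),\qquad \tilde h=d-\epsilon-f(x)-\frac{|v-\kappa|^2}{2a}.
$$
This function is concave. For small $\mu>0$, its superlevel set $N$ meets $(K,B_R,B_d)$, and $a+\mu|v|<g\sin\theta$ on $N$.

At a zero of $\tilde h$, the normal $-\nabla\tilde h$ has components $w=(v-\kappa)/a$ and $p=\nabla f+\mu w$. Hence
$$
p\cdot v\le\nabla f\cdot\kappa+(a+\mu|v|)|w|<g|w|\sin\theta .
$$
Here we used $\nabla f\cdot\kappa\le-\mu(f(x)-f(x_0))\le0$. This quantity is negative when $w=0$, since then $f(x)=d-\epsilon>f(x_0)$.

If some $F\in U_\theta$ has $w\cdot F<0$, a large multiple of it satisfies (2). Otherwise, $e\cdot w\ge|w|\sin\theta$, and every sufficiently small $F\in U_\theta$ satisfies (2). Lemma 3, with the convex sets $Q_z=U_\theta$, proves (1).

Next, we show (2). The system with $S=\mathbb S^{n-1}$ and $\mathfrak a_s=\operatorname{span}(s)$ has the shape map $F\mapsto F/|F|$. Applying Lemma 2 and Theorem 1 to it gives the lower bound. The upper bound follows from (1) and $U_{\pi/2}\subset U_\theta$. If $d>R^2/(4g)$, then $e\in\Gamma$, and Theorem 2 with $p_0=e$ gives the limit.

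Finally, fix $d>0$, and let $f$ be a mollification of $\operatorname{dist}(\cdot,K)$ within $d/4$ of it. The function $b=d/2-f$ is concave and positive on $K$, so zero is a regular value. Moreover, $\{b\ge0\}\subseteq K+B_d$. Proposition 1 with $X=K\times B_R$ proves (3). ∎

Thus, in large, smooth flight volumes, letting the virtual force dip below the horizontal by any positive angle halves the clearance needed by a convex design. Enlarging the domain of the shape map further gives no additional gain in this limit. By Theorem 1, neither does a global shape map or reversible thrust.

## V. Conclusion

We showed that convex hierarchical CBFs for quadrotor-like systems under uniform gravity need a clearance greater than half the free-fall stopping distance, and that this constant cannot be improved. Going below the bound requires giving up either the convexity of the translational safe set or the continuous reference.

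The matching construction is an existence result. It uses large auxiliary velocities, and we have not estimated the inputs or the size of the flight volume that it requires. For a fixed flight volume, such as a box, and tilt beyond $90^\circ$, Theorem 3 determines the optimal convex clearance only within a factor of two. Its exact value, and its dependence on input bounds, remain open.
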